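\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\calh}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Oh}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\beta}
\newcommand{\ld}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\sh}{\mathsf s}
\newcommand{\ch}{\mathsf c}
\DeclareMathOperator{\re}{Re}

\begin{document}
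\title{Sharp speed limits for higher-order dynamical systems\\ in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a convex function can be minimized by a dynamical system of order $n$ whose gradient is evaluated at a combination of the position and its first $m$ derivatives. First, let $m\le n-2$, let the coefficients be arbitrary continuous functions of time, and start from rest within distance $R$ of a minimizer in an infinite-dimensional space. At each time, the worst-case error over all convex functions with Lipschitz gradient, with no bound on the Lipschitz constant, is at least $2R^2/\tau^2$. Here $\tau$ is an explicit clock that is invariant under time rescaling. For $\mu$-strongly convex functions, the worst-case squared distance is at least $R^2/\cosh^2(\tau\sqrt{\mu/2})$. A second-order system attains both bounds. Second, for constant coefficients in dimension at least four, we determine the best exponential rate on smooth strongly convex functions with condition number $\kappa$, for every $n$ and $m$, up to factors depending on $n$. For $m=0$, the best ratio of rate to stiffness is $\kappa^{-1/2}$ at order two, $\kappa^{-1}$ at every odd order, and $\kappa^{-3/4}$ at every even order $n\ge4$. The last exponent is caused by a nonlinear resonance.
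\end{abstract}

\section{Introduction}
Throughout, $\calh$ is a real Hilbert space and $f:\calh\to\R$ is a convex function with Lipschitz gradient. We consider the problem
\begin{gather*}
\text{Find $x_*\in\calh$ with $\nabla f(x_*)=0$,}
\end{gather*}
assume that it has a solution, and write $f_*=f(x_*)$. For integers $0\le m<n$, we attach to it the dynamical system
\begin{gather}\label{ode}
x^{(n)}+\sum_{j=1}^{n-1}\be_j(t)x^{(j)}+\be_0(t)\nabla f(\phi)=0,\qquad \phi:=x+\sum_{j=1}^m\ld_j(t)x^{(j)}.
\end{gather}
The coefficients are real and may have any sign. We call $n$ the \emph{order}, $m$ the \emph{look-ahead depth} and $(n,m)$ the \emph{type}. We put $\ld_0=1$ and $\ld_j=0$ for $j>m$. The following cases are familiar.

\medskip
{\bf Gradient flow:} The equation $x'+\nabla f(x)=0$ has type $(1,0)$ and gives $f(x(t))-f_*=\Oh(1/t)$.

\medskip
{\bf Inertial systems:} The heavy ball and Nesterov's equation $x''+\frac3tx'+\nabla f(x)=0$ have type $(2,0)$. Started from rest at $x_0$ at time $0$, the latter satisfies $f(x(t))-f_*\le2\|x_0-x_*\|^2/t^2$, see \cite{SBC}.

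\medskip
{\bf Third-order systems:} Attouch, Chbani and Riahi \cite{ACR1,ACR2} obtained the rate $\Oh(1/t^3)$ with systems of type $(3,1)$. Hai and Vuong studied type $(3,0)$ in \cite{HV0} and the general third-order system in \cite{HV}, for a class of operators containing our gradients. They proved rates $\Oh(1/t^3)$ and $\Oh(e^{-3t})$, and argued that third order stays ahead of second order even when time is rescaled.

\subsection{Motivation for comparing orders}
The question behind these works is whether raising the order really speeds up convergence. A rate in $t$ cannot decide it, since a change of the time variable turns any rate into any other \cite{WWJ}. One needs a clock that is unaffected by rescaling, and a lower bound valid for all coefficients.

The closest earlier work is that of Muehlebach and Jordan \cite{MJ}. They treat autonomous systems and $\mu$-strongly convex functions with $L$-Lipschitz gradient. With $\kappa=L/\mu$, the normalization $\be_0L=1$ and unrestricted look-ahead, they show that the best exponential rate is $\kappa^{-1/n}$. They also show that it is $\Oh(\kappa^{-1/2})$ if the characteristic roots stay bounded. Their lower bounds come from linearization, and they do not separate the depths $m$. Ushiyama, Sato and Matsuo \cite{USM} proposed to fix the clock by the stiffness, which limits the step of an explicit discretization.

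For type $(2,0)$ with $\be_0=1$ and constant damping, Aujol, Dossal and Rondepierre \cite{ADR} obtained the decay $e^{-\sqrt{2\mu}\,t}$ of the objective values. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} showed that no constant damping gives a better exponent for all $L$. These results do not cover time-dependent coefficients, on which the rate $\Oh(1/t^3)$ relies.

\subsection{Contributions}
\begin{itemize}
\item {\bf An exact speed limit} (Theorem \ref{thmA}). For $m\le n-2$, we use the invariant clock $\tau=\int|\be_0\ld_{n-2}|^{1/2}dt$. Consider a system with continuous coefficients, started from rest within distance $R$ of a minimizer. In infinite dimension, it cannot guarantee an error below $2R^2/\tau^2$ for all smooth convex functions. Nor can it guarantee a squared distance below $R^2/\cosh^2(\tau\sqrt{\mu/2})$ for all smooth $\mu$-strongly convex ones. The hard function, including its Lipschitz constant, depends on the system and the horizon. Both bounds are attained at order two, and they also cover feedback damping and restarts. The rate $\Oh(1/t^3)$ of the systems of type $(3,1)$ is the second-order rate $\Oh(1/\tau^2)$.
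\item {\bf No uniform progress for $m\le n-3$} (Corollary \ref{cor-stop}). Here the clock stands still. In the same setting, the system cannot guarantee to remove any fixed fraction of the initial error by any given time.
\item {\bf The optimal exponential rate of every type} (Theorem \ref{thmB}). For constant coefficients and $\dim\calh\ge4$, we find the optimal power of $\kappa$ on the full class of smooth strongly convex functions. We do so for all $(n,m)$ and in both normalizations above. Per unit of stiffness, no type beats order two by more than a factor depending on $n$. Without look-ahead, every other order loses a power of $\kappa$.
\end{itemize}

Section \ref{sec-pre} collects the tools. Section \ref{sec-A} treats time-dependent coefficients and Section \ref{sec-B} constant ones. Three proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec-pre}
\subsection{Convex functions}
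For $0\le\mu<L$, let $\F_{\mu,L}$ be the set of functions $f:\calh\to\R$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. Put $\F_\mu=\bigcup_{L>\mu}\F_{\mu,L}$.

\begin{lem}[{\cite{AM}}]\label{lem-ext}
Let $E\subseteq\calh$, $g:E\to\R$, $G:E\to\calh$ and $M>0$ satisfy
\begin{gather*}
g(x)\ge g(y)+\inner{G(y)}{x-y}+\frac1{2M}\|G(x)-G(y)\|^2\quad\forall x,y\in E.
\end{gather*}
Then $g$ extends to a function in $\F_{0,M}$ whose gradient equals $G$ on $E$.
\end{lem}

We also use a standard smoothing of the maximum. For $\delta>0$ and $z\in\R^d$, set
\begin{gather}\label{smax}
\Phi(z)=\max\Big\{\inner\alpha z-\tfrac\delta2\|\alpha\|^2:\ \alpha_j\ge0,\ \textstyle\sum_j\alpha_j\le1\Big\}.
\end{gather}
This function is convex and nonnegative, and
\begin{gather}\label{smax1}
\max_jz_j-\delta/2\le\Phi(z)\le\max\{0,\max_jz_j\}.
\end{gather}
Its gradient is the maximizer $\alpha$, which is a $1/\delta$-Lipschitz function of $z$. The optimality conditions read $\alpha_j=\max\{z_j-\nu,0\}/\delta$, where $\nu\ge0$ and $\sum_j\alpha_j=1$ if $\nu>0$. Since $\alpha_i\le1$, we have $\nu\ge z_i-\delta$ for every $i$. Therefore
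\begin{gather}\label{smax2}
z_j\le z_i-\delta\ \Longrightarrow\ \alpha_j=0,\qquad\qquad z_i>\delta\ \Longrightarrow\ \textstyle\sum_j\alpha_j=1.
\end{gather}

\subsection{Dynamics with memory}
Fix $\mu\ge0$, $R>0$, a point $x_0\in\calh$ and an interval $[t_0,T]$.

\begin{defn}\label{def-dyn}
A \emph{dynamics} assigns to each $f\in\F_\mu$ a bounded Borel kernel $K(t,s)\in\R$ and a continuous curve $\phi$ with
\begin{gather}\label{volt}
\phi(t)=x_0-\int_{t_0}^tK(t,s)\nabla f(\phi(s))\,ds\quad\forall t\in[t_0,T].
\end{gather}
The kernel may depend on $f$ in any way. An \emph{output} is any point of $x_0+\overline{\operatorname{span}}\{\nabla f(\phi(s)):t_0\le s\le T\}$. The \emph{worst-case errors} are
\begin{gather*}
\E_1=\sup_{f,x_*}\inf_{y}\Big(f(y)-f_*-\frac\mu2\|y-x_*\|^2\Big),\qquad\E_2=\sup_{f,x_*}\inf_y\|y-x_*\|^2.
\end{gather*}
Here $f\in\F_\mu$, the point $x_*$ is a minimizer of $f$ with $\|x_0-x_*\|\le R$, and $y$ runs over the outputs.
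\end{defn}

Because of the infimum, a lower bound on these errors applies to every average or extrapolation of the trajectory.

\begin{prop}[Integral form]\label{prop-ker}
Suppose the coefficients of \eqref{ode} are continuous on $[t_0,T]$ and the system starts from rest, that is, $x(t_0)=x_0$ and $x^{(j)}(t_0)=0$ for $1\le j<n$. Then \eqref{ode} defines a dynamics whose kernel is independent of $f$, and every $x(t)$ is an output. If $m\le n-2$, then uniformly as $t-s\downarrow0$,
\begin{gather*}
K(t,s)=\big(\be_0(s)\ld_{n-2}(s)+o(1)\big)(t-s).
\end{gather*}
\end{prop}
\begin{proof}
The proof is given in Appendix \ref{app1}.
\end{proof}

\section{A speed limit for time-dependent coefficients}\label{sec-A}
In this section $\calh$ is infinite-dimensional.

\begin{asu}\label{asuA}
There are a continuous function $k:[t_0,T]\to[0,\infty)$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$, both independent of $f$, such that
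\begin{gather*}
|K(t,s)|\le\big(k(s)+\varpi(t-s)\big)(t-s)\quad\text{for }t_0\le s<t\le T.
\end{gather*}
\end{asu}
The \emph{clock} of the dynamics is
\begin{gather*}
\tau(t)=\int_{t_0}^t\sqrt{k(s)}\,ds.
\end{gather*}

\begin{rem}
(1) By Proposition \ref{prop-ker}, the assumption holds for \eqref{ode} with $k=|\be_0\ld_{n-2}|$ whenever $m\le n-2$. The other coefficients play no role.

(2) It holds with $k=|\be_0|$ for $x''+a(t)x'+\be_0(t)\nabla f(x)=0$ started from rest, even if the integrable damping $a\ge0$ is chosen by feedback and the velocity is reset to zero at finitely many adaptively chosen times. Indeed, $x'(t)=-\int_{t_0}^tw(t,s)\be_0(s)\nabla f(x(s))\,ds$ with $0\le w\le1$.

(3) An increasing $C^1$ change of time $t=\alpha(t')$ replaces $K$ by $K(\alpha(t'),\alpha(s'))\alpha'(s')$ and $k$ by $(k\circ\alpha)(\alpha')^2$. Hence the clock is unchanged.
\end{rem}

Put
\begin{gather*}
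\sh(u)=\frac{\sinh(\sqrt\mu\,u)}{\sqrt\mu},\qquad\ch(u)=\cosh(\sqrt\mu\,u),\qquad\vt=\sh/\ch,
\end{gather*}
with $\sh(u)=u$ when $\mu=0$. Then $\sh'=\ch$, $\ch'=\mu\sh$ and $\vt'=1-\mu\vt^2=\ch^{-2}$.

\begin{thm}\label{thmA}
Every dynamics satisfying Assumption \ref{asuA} obeys
\begin{gather}\label{limit}
\E_1\ge\frac{R^2}{\sh(\tau(T)/\sqrt2)^2},\qquad\E_2\ge\frac{R^2}{\ch(\tau(T)/\sqrt2)^2},
\end{gather}
where $R^2/0=\infty$. In particular, $\E_1\ge2R^2/\tau(T)^2$ for $\mu=0$. Conversely, let $X$ solve the second-order system
\begin{gather}\label{item}
X''(u)+3\frac{\ch(u)}{\sh(u)}X'(u)+2\nabla f(X(u))=0,\qquad X(0)=x_0,\quad X'(0)=0.
\end{gather}
For every continuous $k\ge0$, the dynamics $\phi(t)=X(\tau(t)/\sqrt2)$ satisfies Assumption \ref{asuA} with this $k$ and gives equality in both parts of \eqref{limit}.
\end{thm}

System \eqref{item} and its upper bounds are known. It is Nesterov's equation for $\mu=0$, and the continuous limit of the Taylor--Drori method \cite{TD} for $\mu>0$, see \cite{KY}. The new assertion is \eqref{limit}. Its proof uses a function that reveals one coordinate at a time, as in the discrete lower bounds of \cite{Ne,Dr,DT}. In continuous time there are no oracle calls to count. Instead, each coordinate has to travel a prescribed distance from rest before the next one feels any force.

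\subsection{A chain of thresholds}
\begin{lem}\label{lem-chain}
Let $t_0<t_1<\dots<t_N=T$, and let $d_i>0$ satisfy $\mu d_i^2<1$. Suppose all kernels of a dynamics satisfy
\begin{gather}\label{di}
\int_{t_{i-1}}^t|K(t,s)|\,ds\le d_i^2\quad\text{for }t\in[t_{i-1},t_i],\ 1\le i\le N.
\end{gather}
Suppose also that $0<u_1<\dots<u_{N+1}=\ell$ satisfy
\begin{gather}\label{ui}
\frac{\vt(u_i)}{\vt(u_{i+1})}\left(\frac{\vt(u_{i+1})-\vt(u_i)}{\vt'(u_i)}\right)^2>\frac{d_i^2}{1-\mu d_i^2}\quad\text{for }1\le i\le N.
\end{gather}
Then $\E_1\ge R^2/\sh(\ell)^2$ and $\E_2\ge R^2/\ch(\ell)^2$. Moreover, if $\mu=0$ and $0<r<u_1/\ell$, then some $f\in\F_0$ with a minimizer satisfies $f(y)-f_*\ge r(f(x_0)-f_*)>0$ for all outputs $y$.
\end{lem}
\begin{proof}
\emph{Step 1: the function.} We may take $x_0=0$. Choose orthonormal vectors $e_1,\dots,e_{N+1}$ and write $y_j=\inner y{e_j}$. Let $\Pi_i$ be the orthogonal projection onto $V_i=\operatorname{span}\{e_1,\dots,e_i\}$, with $V_0=\{0\}$. Since $\mu\vt^2<1$, we can pick
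\begin{gather}\label{B}
\mu R^2\vt(\ell)<B<R^2/\vt(\ell).
\end{gather}
For $1\le i\le N+1$, define
\begin{gather*}
c_i=\frac B{\vt(u_i)}-\mu R^2,\quad S_i=R^2-B\vt(u_i),\quad a_i=\sqrt{S_i-S_{i+1}},\quad\gamma_i=\frac{c_i+\mu S_i}{a_i},
\end{gather*}
where $S_{N+2}=0$. The sequences $c_i$ and $S_i$ are positive and strictly decreasing, and $\gamma_i\ge\mu a_i$. Set $x_*=\sum_ja_je_j$ and, with $\Phi$ from \eqref{smax},
\begin{gather*}
z_i(y)=c_i-\gamma_iy_i+\mu\sum_{j\ge i}a_jy_j,\qquad f(y)=\frac\mu2\|y-x_*\|^2+\Phi\big(z_1(y),\dots,z_{N+1}(y)\big).
\end{gather*}
Then $f\in\F_{\mu,L}$ for some $L$. Every $z_i$ vanishes at $x_*$, so $x_*$ minimizes $f$ and $f_*=0$. Also $\|x_*\|^2=S_1<R^2$.

For $i\le N$ put $\eta_i=(c_i-c_{i+1}-\delta)/\gamma_i$. We have $c_i+\mu S_i=B\vt'(u_i)/\vt(u_i)$. Hence, as $\delta\downarrow0$, the ratio $\eta_i/\gamma_i$ tends to
\begin{gather*}
\frac{(c_i-c_{i+1})(S_i-S_{i+1})}{(c_i+\mu S_i)^2},
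\end{gather*}
which equals the left side of \eqref{ui}. For all small $\delta$ we therefore have $\eta_i>0$ and
\begin{gather}\label{slow}
(\gamma_i+\mu\eta_i)d_i^2<\eta_i.
\end{gather}

\emph{Step 2: the thresholds.} We claim that for $1\le i\le N$,
\begin{gather}\label{thr}
y\in V_i,\ |y_i|\le\eta_i\quad\Longrightarrow\quad\nabla f(y)\in V_i,\ \ |\inner{\nabla f(y)}{e_i}|\le\gamma_i+\mu\eta_i.
\end{gather}
For such $y$ we have $z_i(y)\ge c_i-\gamma_i\eta_i=c_{i+1}+\delta$, while $z_j(y)=c_j\le c_{i+1}$ for $j>i$. By \eqref{smax2}, the vector $\alpha=\nabla\Phi(z(y))$ satisfies $\alpha_j=0$ for $j>i$ and $\sum_{l\le i}\alpha_l=1$. Thus, for $j\ge i$,
\begin{gather*}
\inner{\nabla f(y)}{e_j}=\mu(y_j-a_j)-\alpha_j\gamma_j+\mu a_j\sum_{l\le j}\alpha_l=\mu y_j-\alpha_j\gamma_j.
\end{gather*}
As $\nabla f(y)\in V_{N+1}$, this proves \eqref{thr}.

\emph{Step 3: propagation.} We show by induction that $\nabla f(\phi(t))\in V_i$ for $t\in(t_0,t_i]$. The statement is empty for $i=0$. If it holds for $i-1$, then \eqref{volt} gives
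\begin{gather}\label{proj}
(I-\Pi_{i-1})\phi(t)=-\int_{t_{i-1}}^tK(t,s)(I-\Pi_{i-1})\nabla f(\phi(s))\,ds\quad\forall t\in[t_{i-1},t_i].
\end{gather}
In particular $\phi_i(t_{i-1})=0$. Let $t_*\le t_i$ be maximal such that $|\phi_i|\le\eta_i$ on $[t_{i-1},t_*]$. On this interval \eqref{thr} applies to $\Pi_i\phi$, so
\begin{gather*}
\|(I-\Pi_i)\nabla f(\phi)\|\le\|\nabla f(\phi)-\nabla f(\Pi_i\phi)\|\le L\|(I-\Pi_i)\phi\|.
\end{gather*}
Apply $I-\Pi_i$ to \eqref{proj}. Since $K$ is bounded, Gr\"onwall's inequality yields $\phi\in V_i$ on $[t_{i-1},t_*]$. Now \eqref{proj}, \eqref{thr}, \eqref{di} and \eqref{slow} give $|\phi_i(t_*)|<\eta_i$. Hence $t_*=t_i$, and \eqref{thr} completes the induction.

\emph{Step 4: the errors.} Every output $y$ lies in $V_N$. So $y_{N+1}=0$ and $z_{N+1}(y)=c_{N+1}$, and \eqref{smax1} gives
\begin{gather*}
f(y)-f_*-\frac\mu2\|y-x_*\|^2\ge c_{N+1}-\frac\delta2,\qquad\|y-x_*\|^2\ge S_{N+1}.
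\end{gather*}
Here $\delta$ is arbitrarily small. As $B$ tends to the upper end of \eqref{B}, $c_{N+1}\to R^2/\sh(\ell)^2$. As $B$ tends to the lower end, $S_{N+1}\to R^2/\ch(\ell)^2$. Finally, for $\mu=0$ we have $c_{N+1}=B/\ell$ and $0<f(0)\le c_1=B/u_1$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Fix $u_1>0$ and $\eps>0$. Divide $[t_0,T]$ into $N$ intervals of length $\Delta$, let $k_i$ be the minimum of $k$ on $[t_{i-1},t_i]$, and set
\begin{gather}\label{choice}
d_i^2=\Big(k_i+\frac\eps2\Big)\frac{\Delta^2}2,\qquad u_{i+1}=u_1+\int_{t_0}^{t_i}\sqrt{\frac{k(s)+\eps}2}\,ds.
\end{gather}
Assumption \ref{asuA} and the uniform continuity of $k$ give \eqref{di} for large $N$. The points $u_i$ lie in a fixed compact subset of $(0,\infty)$. Hence, uniformly in $i$ as $N\to\infty$, the left side of \eqref{ui} is
\begin{gather*}
(1+o(1))(u_{i+1}-u_i)^2\ge(1+o(1))(k_i+\eps)\Delta^2/2,
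\end{gather*}
and the right side is $(1+o(1))d_i^2$. Since $k$ is bounded, \eqref{ui} holds for large $N$. We apply Lemma \ref{lem-chain} and let $u_1,\eps\downarrow0$. Then $\ell\to\tau(T)/\sqrt2$, and \eqref{limit} follows.

For the converse, \eqref{item} is the Volterra equation \eqref{volt} with the continuous kernel
\begin{gather*}
2\int_v^u\frac{\sh(v)^3}{\sh(r)^3}\,dr\in[0,2(u-v)].
\end{gather*}
It has a unique solution because $\nabla f$ is Lipschitz. After the change of time, the kernel is at most $\sqrt{k(s)}\int_s^t\sqrt k$, so Assumption \ref{asuA} holds. Take $x_*=0$ and put $g=f-f_*-\frac\mu2\|\cdot\|^2$, a nonnegative convex function with $g(0)=0$. The curve $Z=\ch X+\frac12\sh X'$ satisfies $Z'=-\sh\nabla g(X)$. Consequently,
\begin{gather*}
\big(\sh^2g(X)+\|Z\|^2\big)'=2\sh\ch\big(g(X)-\inner{\nabla g(X)}X\big)\le0.
\end{gather*}
Thus $g(X)\le R^2/\sh^2$ and $\|X+\frac12\vt X'\|^2\le R^2/\ch^2$. At $u=\tau(T)/\sqrt2$, both $X$ and $X+\frac12\vt X'$ are outputs.
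\end{proof}

\subsection{Consequences for higher-order systems}
\begin{cor}\label{cor-stop}
Consider \eqref{ode} with $m\le n-3$ and continuous coefficients on $[t_0,T]$, started from rest. For every $r\in(0,1)$ there is $f\in\F_0$ with a minimizer such that
\begin{gather*}
f(x(t))-f_*\ge r\big(f(x_0)-f_*\big)>0\quad\forall t\in[t_0,T].
\end{gather*}
\end{cor}
\begin{proof}
Here $k=0$. Use \eqref{choice} with $u_1=1$ and $\eps$ so small that $r<1/\ell$, and apply the last assertion of Lemma \ref{lem-chain}.
\end{proof}

\begin{exa}
The third-order systems of \cite{ACR1,ACR2} and \cite[Section 6.2]{HV} have $\be_0\ld_1=bt$ for a constant $b>0$. Thus $\tau(T)\le\frac23\sqrt b\,T^{3/2}$. Whatever continuous $\be_1,\be_2$ are chosen, Theorem \ref{thmA} with $\mu=0$ gives
\begin{gather*}
\E_1\ge\frac{9R^2}{2bT^3}.
\end{gather*}
The second-order system $x''+\frac4tx'+bt\nabla f(x)=0$, started at $t=0$, has the same $k$ and attains this value. So the exponent $3$ reflects the growth of the clock and owes nothing to the order.
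\end{exa}

\begin{rem}\label{rem-full}
If $m=n-1$, then in general $K(t,t)\ne0$ and Assumption \ref{asuA} fails. Lemma \ref{lem-chain} still gives a bound, though without the sharp constant. Let $\mu=0$, take any partition with \eqref{di}, and put $d=\sum_id_i$. The choice $u_1=d$, $u_{i+1}=u_i+2d_i$ has $u_{i+1}\le3u_i$, so it satisfies \eqref{ui}. Hence $\E_1\ge R^2/(9d^2)$. For example, the system of \cite[Section 6.1]{HV} makes $\phi$ a rescaled gradient flow, $\phi'=-bt^2\nabla f(\phi)$. Taking $N=1$ gives $\E_1\ge R^2/(3bT^3)$.
\end{rem}

\section{Exponential convergence}\label{sec-B}
Corollary \ref{cor-stop} shows that guarantees for $m\le n-3$ must involve the Lipschitz constant. We now determine this dependence for constant coefficients. In this section $\dim\calh\ge4$, $\mu>0$ and $\kappa=L/\mu\ge2$. With $D=d/dt$, system \eqref{ode} becomes
\begin{gather}\label{lti}
p(D)x+\be_0\nabla f(q(D)x)=0,\qquad p(s)=s^n+\sum_{j=1}^{n-1}\be_js^j,\quad q(s)=1+\sum_{j=1}^m\ld_js^j.
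\end{gather}

\begin{defn}
System \eqref{lti} \emph{has rate} $\rho>0$ if, for every $f\in\F_{\mu,L}$, every solution satisfies $\|x(t)-x_*\|=\Oh(e^{-\rho t})$. Its \emph{stiffness} $\Lambda$ is the largest modulus of a root of the characteristic polynomials
\begin{gather*}
P_\gamma=p+\be_0\gamma q,\qquad\gamma\in[\mu,L].
\end{gather*}
\end{defn}

A system with a positive rate has $\be_0>0$, as we will see. The quotients $\rho/(\be_0L)^{1/n}$ and $\rho/\Lambda$ are invariant under $t\mapsto ct$. They correspond to the normalizations of \cite{MJ} and \cite{USM}, respectively. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$, and $\asymp$ means equality up to such factors.

\begin{thm}\label{thmB}
Take suprema over all systems \eqref{lti} of type $(n,m)$ and all their rates $\rho$. Then
\begin{gather*}
\sup\frac\rho{(\be_0L)^{1/n}}\asymp\kappa^{-e_1},\qquad\sup\frac\rho\Lambda\asymp\kappa^{-e_2},
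\end{gather*}
with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Type & $e_1$ & $e_2$\\\hline
$n=1$ & $1$ & $1$\\
$n\ge2$ and $m\ge n-2$ & $\frac1n$ & $\frac12$\\
$1\le m\le n-3$ & $\frac{n-m+1}{2n}$ & $\frac12$\\
$m=0$ and $n\ge3$ odd & $\frac34-\frac1{4n}$ & $1$\\
$m=0$ and $n\ge4$ even & $\frac34-\frac1{2n}$ & $\frac34$
\end{tabular}
\end{center}
\end{thm}

The first two rows, and the bound $\rho/\Lambda\le C\kappa^{-1/2}$, are essentially in \cite{MJ}. We prove all upper bounds on $\rho$ under the following weaker hypothesis.

\begin{asu}\label{asuB}
For some $\rho>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma\in[\mu,L]$, all roots of $P_\gamma$ have real part at most $-\rho$.
\item For no $f\in\F_{\mu,L}$ does \eqref{lti} have a nonconstant periodic solution.
\end{enumerate}
\end{asu}

A system with rate $\rho$ satisfies (ii), and it satisfies (i) because we may take $f=\frac\gamma2\|\cdot\|^2$. Under (i), write
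\begin{gather}\label{roots}
P_\mu(s)=\prod_{j=1}^n(s+b_j),\qquad\rho\le|b_1|\le\dots\le|b_n|,\qquad\prod_{j=1}^n|b_j|=\be_0\mu.
\end{gather}
In particular $\be_0>0$. Our main object is
\begin{gather*}
W=\frac{P_L}{P_\mu}=1+\frac{\be_0(L-\mu)q}{P_\mu}.
\end{gather*}
It is holomorphic for $\re s>-\rho$. It omits $(-\infty,0]$ there, since for $r\ge0$ the polynomial $P_L+rP_\mu$ is a positive multiple of some $P_\gamma$. Hence $\sqrt W$ maps this half-plane into the right half-plane. As in the theory of gain margins \cite{KT}, the Schwarz--Pick lemma gives
\begin{gather}\label{pick}
\Big(\frac{x+\rho}{y+\rho}\Big)^2\le\frac{W(y)}{W(x)}\le\Big(\frac{y+\rho}{x+\rho}\Big)^2\quad\text{for }0\le x\le y.
\end{gather}
Since $W(0)=\kappa$, we obtain
\begin{gather}\label{pick2}
x^2W(x)\ge\kappa\rho^2/4\quad\forall x\ge\rho.
\end{gather}
Let $\psi(\om)\in(-\pi,\pi)$ denote the principal argument of $W(i\om)$.

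\subsection{Resonant periodic solutions}
The next lemma is the only place where non-quadratic functions enter the upper bounds on $\rho$. Restrictions of this form are known for the existence of Zames--Falb multipliers \cite{ZCH}, and we need one that produces an actual orbit. The idea of realizing rotating orbits by convex interpolation comes from work in discrete time \cite{GTD,KS}; see also \cite{PT}.

\begin{lem}\label{lem-res}
Under Assumption \ref{asuB}, for all $\om>0$ and all integers $l\ge1$,
\begin{gather*}
\psi(l\om)\le10\,l\,\big(\pi+\psi(\om)\big).
\end{gather*}
\end{lem}
\begin{proof}
Suppose not, and put $\delta=\pi+\psi(\om)$, $\theta=\psi(l\om)$. Then $0<\theta<\pi$ and $0<\delta<\theta/(10l)$. Let $\om_1=\om$ and $\om_2=l\om$. The numbers $W_j=W(i\om_j)$ are not real, so $q(i\om_j)\ne0$. Define
\begin{gather*}
\zeta_j=-\frac{P_\mu(i\om_j)}{\be_0q(i\om_j)}\ne0,\qquad\text{so that}\qquad L-\mu-\zeta_j=-\zeta_jW_j.
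\end{gather*}
Identify a four-dimensional subspace of $\calh$ with $\mathbb C^2$. For $a_1,a_2>0$ set
\begin{gather*}
\phi(t)=(a_je^{i\om_jt})_{j=1,2},\qquad G(t)=(\zeta_ja_je^{i\om_jt})_{j=1,2}.
\end{gather*}
We look for $g\in\F_{0,L-\mu}$ with $g(\phi(t))=0$ and $\nabla g(\phi(t))=G(t)$. The condition of Lemma \ref{lem-ext} depends only on the difference of the two times. It requires that, for all real $t$,
\begin{align*}
H(t)&:=\inner{G(0)}{\phi(0)-\phi(t)}-\frac{\|G(t)-G(0)\|^2}{2(L-\mu)}\\
&=\sum_{j=1}^2\frac{a_j^2|\zeta_j|^2}{L-\mu}\re\big[-W_j(1-e^{i\om_jt})\big]\ge0.
\end{align*}
We have $-W_1=|W_1|e^{i\delta}$ and $W_2=|W_2|e^{i\theta}$. Choose $a_j$ so that $a_j^2|\zeta_j|^2|W_j|/(L-\mu)$ equals $1/\sin\delta$ for $j=1$ and $1/(l\sin\theta)$ for $j=2$. With $v=\om t$, we get
\begin{gather*}
H(t)=\cot\delta\,(1-\cos v)+\Big(\sin v-\frac{\sin lv}l\Big)-\frac{\cot\theta}l(1-\cos lv).
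\end{gather*}
By periodicity we may assume $|v|\le\pi$. Then
\begin{gather*}
\Big|\sin v-\frac{\sin lv}l\Big|\le\frac{lv^2}2\le\frac{\pi^2l}4(1-\cos v),\qquad1-\cos lv\le l^2(1-\cos v).
\end{gather*}
Also $\cot\theta\le1/\theta$ and $\cot\delta\ge\cos(\pi/10)/\delta\ge9.5\,l/\theta$. Since $\theta<\pi$, it follows that
\begin{gather*}
H(t)\ge\frac l\theta\Big(9.5-\frac{\pi^3}4-1\Big)(1-\cos v)\ge0.
\end{gather*}
So $g$ exists, and $f=g+\frac\mu2\|\cdot\|^2\in\F_{\mu,L}$. The curve $x(t)=(a_je^{i\om_jt}/q(i\om_j))_{j=1,2}$ has $q(D)x=\phi$. It solves \eqref{lti} because $\be_0(\zeta_j+\mu)=-p(i\om_j)/q(i\om_j)$. This contradicts Assumption \ref{asuB}(ii).
\end{proof}

\subsection{A gap in the characteristic roots}
\begin{lem}\label{lem-gap}
Let $m\le n-3$ and suppose Assumption \ref{asuB} holds. Put $\sigma=|b_{m+2}|$ and $M=\max\{1,W(\sigma)\}$. Then
\begin{gather*}
|b_{m+3}|\ge c\,\sigma M^{3/4},\qquad\text{and}\qquad|b_n|\ge c\,\sigma M\quad\text{if $n-m$ is odd.}
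\end{gather*}
\end{lem}
\begin{proof}
Suppose one of the bounds fails. Then there is a sequence of systems of one type, each with its own $\mu,L,\rho$, along which the corresponding ratio $|b_{m+3}|/(\sigma M^{3/4})$ or $|b_n|/(\sigma M)$ tends to zero. Necessarily $M=W(\sigma)\to\infty$. Rescale time so that $\sigma=1$, and put $\Omega=|b_{m+3}|$. In this proof, constants are independent of the position in the sequence, and statements hold far enough along a subsequence.

\emph{Step 1: the shape of $W$.} Write
\begin{gather*}
G:=W-1=\frac{MQ}{Bh},\qquad B(s)=\prod_{j\le m+2}(s+b_j),\qquad h(s)=\prod_{j\ge m+3}\Big(1+\frac s{b_j}\Big),
\end{gather*}
where $Q$ is a polynomial of degree at most $m$. The coefficients of $B$ and $h$ are bounded. By \eqref{pick},
\begin{gather}\label{two}
x^{-2}\le W(x)/M\le x^2\quad\forall x\ge1.
\end{gather}
So $Q$ is bounded on $[1,2]$, and its coefficients are bounded too. Pass to a subsequence along which $Q$, the $b_j$ with $j\le m+2$ and the $1/b_j$ with $j\ge m+3$ converge. The limit polynomials $B_\infty,h_\infty$ have no positive roots, and \eqref{two} gives
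\begin{gather*}
\frac{Q_\infty(x)}{B_\infty(x)h_\infty(x)}\ge x^{-2}\quad\forall x\ge1.
\end{gather*}
Since $B_\infty$ is monic of degree $m+2$, this forces $h_\infty=1$. It also forces $Q_\infty$ to have degree $m$ and leading coefficient at least $1$. Thus $\Omega\to\infty$. In particular, no conjugate pair is split between $B$ and $h$, so $B,h,Q$ are real. We conclude that
\begin{gather}\label{shape}
G(s)=\frac A{s^2h(s)}\Big(1+\Oh\big(1/|s|\big)\Big)\quad\text{for }|s|\ge2,\qquad cM\le A\le CM.
\end{gather}
For $x>0$ we have $|1+x/b_j|\ge\max\{1,x/|b_j|\}$, so $h(x)\ge x/\Omega$. At $x=\sqrt M/2$, \eqref{two} and \eqref{shape} give $3\le G(x)\le C\Omega/x$. Hence $\Omega\ge c\sqrt M$.

\emph{Step 2: low frequencies.} Let $\eta=h'(0)=\sum_{j\ge m+3}\re(1/b_j)$, a sum of positive terms. Let $\chi(\om)$ be the continuous argument of $h(i\om)$ with $\chi(0)=0$. From $\chi'(\om)=\sum_{j\ge m+3}\re b_j/|i\om+b_j|^2$ we get
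\begin{gather}\label{chi}
\tfrac49\eta\om\le\chi(\om)\le4\eta\om\quad\text{for }0\le\om\le\Omega/2.
\end{gather}
Fix $\om_0=c_0\sqrt M$ with $c_0$ so small that $\om_0\le\Omega/2$ and $|G(s)|\ge2$ for $\om_0/2\le|s|\le\om_0$. This is possible by \eqref{shape}.

Let $\om\in[\om_0/2,\om_0]$, and follow $G$ along the quarter circle from $\om$ to $i\om$. It starts at a positive value. It is never negative, since then $W\le-1$. So its continuous argument stays above $-\pi$. As $h$ has no roots in $|s|\le\om_0$, \eqref{shape} shows that the final argument is $-\pi-\chi(\om)+\Oh(1/\om)$. Therefore
\begin{gather*}
G(i\om)=-|G(i\om)|e^{i\delta},\qquad0<\delta\le C/\om-\chi(\om).
\end{gather*}
The number $-W(i\om)=|G(i\om)|e^{i\delta}-1$ has argument in $(0,C\delta]$, because $|G(i\om)|\ge2$ and $\delta\to0$. Together with \eqref{chi}, this gives
\begin{gather}\label{margin}
\eta\le\frac CM,\qquad\pi+\psi(\om)\le\frac C{\sqrt M}\quad\forall\om\in[\om_0/2,\om_0].
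\end{gather}
Every real $b_j$ with $j\ge m+3$ thus satisfies $b_j\ge1/\eta\ge cM$. If $n-m$ is odd, then $h$ has odd degree and such a $b_j$ exists. So the failing bound must be the first one, that is, $\Omega=o(M^{3/4})$.

\emph{Step 3: the resonance.} Now $b_{m+3}$ is not real, and $\chi(\Omega/2)\le2\eta\Omega\to0$. At $s=i\om$, the irreducible real factors of $h$ take the form
\begin{gather*}
1+i\eta_j\om\qquad\text{or}\qquad1-\om^2/|b_j|^2+i\eta_j\om,\qquad0<\eta_j\le\eta.
\end{gather*}
Their arguments lie in $(0,\pi)$ and add up to $\chi(\om)$. The factor containing $b_{m+3}$ has argument $\pi/2$ at $\om=\Omega$. Hence $\chi(\nu)=\pi/2$ for some $\nu\in(\Omega/2,\Omega]$.

At $\om=\nu$, some factor has argument in $[\frac\pi{2n},\frac\pi2]$, and so has modulus at most $C\eta\nu$. The others have modulus at most $4$. Thus $h(i\nu)=i|h(i\nu)|$ with $|h(i\nu)|\le C\Omega/M$. By \eqref{shape}, the argument of $G(i\nu)$ tends to $\pi/2$, and $|G(i\nu)|\ge cM^2/\Omega^3$. Consequently,
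\begin{gather*}
\psi(\nu)\ge c\min\{1,M^2/\Omega^3\}.
\end{gather*}
The integer $l=\lceil\nu/\om_0\rceil$ satisfies $\nu/l\in[\om_0/2,\om_0]$ and $l\le C\Omega/\sqrt M$. Lemma \ref{lem-res} and \eqref{margin} give $\psi(\nu)\le C\Omega/M$. Hence $\Omega\ge cM$ or $\Omega^4\ge cM^3$, and either contradicts $\Omega=o(M^{3/4})$.
\end{proof}

\subsection{Parameter choices}
Two constructions match Lemma \ref{lem-gap}. Both multiply a second-order differential operator by a polynomial $h(D)$. Dividing by the leading coefficient of $h$ brings them to the form \eqref{lti}. We take $L=1$, which only changes $\be_0$, and write $a=\sqrt\mu=\kappa^{-1/2}$.

\begin{prop}[No look-ahead]\label{prop0}
Write $n-2=2J+\iota$ with integers $J\ge0$ and $\iota\in\{0,1\}$. Let $\Omega=A\kappa^{1/4}$ and
\begin{gather*}
h(s)=\Big(1+\frac s{\Omega^2}\Big)^{\iota}\prod_{j=1}^J\frac{(s+2)^2+j^2\Omega^2}{4+j^2\Omega^2}.
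\end{gather*}
If $A=A(n)$ is large enough, then $h(D)(x''+2ax')+\nabla f(x)=0$ has rate $a/8$. Moreover, $\be_0\le C\kappa^{(J+\iota)/2}$ and $\Lambda\le C\kappa^{(1+\iota)/4}$. For $n=2$ we have $\Lambda\le C$.
\end{prop}

\begin{prop}[One look-ahead derivative]\label{prop1}
Let $n\ge2$, $\theta=a/(1+a)$ and $h(s)=(1+\eps s)^{n-2}$. Let $q$ be the remainder of $(1+2(1-\theta)s)h(s)$ on division by $s(s+2\theta)$. If $\eps=\eps(n)>0$ is small enough, then $h(D)(x''+2\theta x')+\nabla f(q(D)x)=0$ is a system of type $(n,1)$ with rate $a/8$. Moreover, $\be_0\le C$ and $\Lambda\le C$.
\end{prop}

These propositions are proved in Appendices \ref{app2} and \ref{app3}.

\begin{proof}[Proof of Theorem \ref{thmB}]
\emph{Upper bounds.} Suppose Assumption \ref{asuB} holds. By \eqref{roots}, $\rho^n\le\be_0L/\kappa$, which gives $e_1$ in the first two rows. For $n=1$ we have $\Lambda=\be_0L$, which gives $e_2$. In general $P_L(\Lambda)\le(2\Lambda)^n$ and $P_\mu(\Lambda)\ge\Lambda^n$. So $W(\Lambda)\le2^n$, and \eqref{pick2} yields $\rho/\Lambda\le C\kappa^{-1/2}$.

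Let $r=n-m\ge3$, and take $\sigma,M$ from Lemma \ref{lem-gap}. We use its second bound if $r=3$. If $r\ge4$, we use its first bound and the inequality $\frac34(r-2)\ge\frac12(r-1)$. In both cases, by \eqref{pick2},
\begin{gather*}
\prod_{j\ge m+2}|b_j|\ge c\,(\sigma^2M)^{(r-1)/2}\ge c\,\rho^{r-1}\kappa^{(r-1)/2}.
\end{gather*}
Now \eqref{roots} gives $\rho^n\le C\be_0L\kappa^{-(r+1)/2}$, which completes the third row.

Let $m=0$ and $n\ge3$. Then $\sigma=|b_2|$ and
\begin{gather*}
M\ge W(\sigma)-1=\frac{\kappa-1}{\prod_j|1+\sigma/b_j|}\ge\frac{(\kappa-1)|b_1|}{2^n\sigma}.
\end{gather*}
Hence $\sigma M\ge c\rho\kappa$ and $\sigma M^{3/4}=\sigma^{1/4}(\sigma M)^{3/4}\ge c\rho\kappa^{3/4}$. Lemma \ref{lem-gap} gives $|b_j|\ge c\rho\kappa^{3/4}$ for $j\ge3$, and $|b_n|\ge c\rho\kappa$ for odd $n$. Since $\Lambda\ge|b_n|$, we obtain $e_2$ in the last two rows. By \eqref{roots}, the quotient $\be_0L/\rho^n$ is at least $c\kappa^{(3n-2)/4}$ for even $n$ and $c\kappa^{(3n-1)/4}$ for odd $n$. This gives $e_1$.

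\emph{Attainment.} The gradient flow attains the first row. Proposition \ref{prop0} attains the last two rows and type $(2,0)$. Proposition \ref{prop1} attains $e_2=\frac12$ whenever $m\ge1$.

It remains to attain $e_1$ in the second and third rows. Given a system with rate $\rho$, replace $(p,q,\be_0)$ by
\begin{gather*}
\Big((s+2\rho)p,\ \big(1+\tfrac s{2\rho}\big)q,\ 2\rho\be_0\Big).
\end{gather*}
If $x$ solves the new system, then $x+x'/(2\rho)$ solves the old one, so the new system also has rate $\rho$. This operation raises $n$ and $m$ by one and halves $\rho^n/(\be_0L)$. For the second row, apply it $n-2$ times to the system of type $(2,0)$, noting that type $(n,n-2)$ is a special case of type $(n,n-1)$. For the third row, apply it $m-1$ times to the system of Proposition \ref{prop1} of order $n-m+1$.
\end{proof}

\begin{exa}
The experiments in \cite{HV} use type $(3,0)$ with constant coefficients. When $\be_0L=1$, the best worst-case rate of this type is of order $\kappa^{-2/3}$, against $\kappa^{-1/2}$ for the heavy ball. Per unit of stiffness it is of order $\kappa^{-1}$, as for the gradient flow. These limits also hold for any class of operators containing the gradients of $\F_{\mu,L}$.
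\end{exa}

\begin{exa}
The last row of Theorem \ref{thmB} cannot be found by linearization. Take $\be_0=L=1$, $q=1$, $b=\sqrt\mu/2$ and $p(s)=s(s+2b)((s+b)^2+3)$. In the variable $\zeta=(s+b)^2$,
\begin{gather*}
P_\gamma=\zeta^2+(3-b^2)\zeta+\gamma-3b^2,
\end{gather*}
which has two negative roots for each $\gamma\in[\mu,1]$. All characteristic roots therefore have real part $-\sqrt\mu/2$, and $\Lambda\le C$. For large $\kappa$ this violates the bound $\rho/\Lambda\le C\kappa^{-3/4}$, so Assumption \ref{asuB}(ii) must fail. The system has a nonconstant periodic solution for some $f\in\F_{\mu,1}$.
\end{exa}

\section{Conclusion}
For $m\le n-2$ and unrestricted Lipschitz constant, a second-order system is exactly minimax optimal in the invariant clock $\tau$, among all orders and all continuous time-dependent coefficients. For constant coefficients and a given condition number, Theorem \ref{thmB} gives the optimal exponent of every type. A higher order never improves the exponent per unit of stiffness, and without look-ahead it makes it strictly worse.

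Two questions are not settled here. For $m=n-1$ with time-dependent coefficients we have only the bound of Remark \ref{rem-full}. Also, the periodic solutions of Lemma \ref{lem-res} use four dimensions, and we do not know whether all exponents of Theorem \ref{thmB} persist in lower dimension.

\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{prop-ker}}\label{app1}
Let $\Gamma(\cdot,s)$ solve $y^{(n)}+\sum_{j\ge1}\be_jy^{(j)}=0$ with $y^{(j)}(s)=0$ for $j\le n-2$ and $y^{(n-1)}(s)=1$. Constants solve this homogeneous equation, so variation of constants gives
\begin{gather*}
(x-x_0)^{(j)}(t)=-\int_{t_0}^t\partial_t^j\Gamma(t,s)\be_0(s)\nabla f(\phi(s))\,ds,\qquad0\le j<n.
\end{gather*}
Hence $x(t)$ is an output, and \eqref{volt} holds with $K(t,s)=\be_0(s)\sum_{j=0}^m\ld_j(t)\partial_t^j\Gamma(t,s)$. The function $\partial_t^{n-1}\Gamma$ is uniformly continuous and equals $1$ on the diagonal. Thus $\partial_t^{n-2}\Gamma=(1+o(1))(t-s)$, and $\partial_t^j\Gamma=\Oh((t-s)^2)$ for $j\le n-3$. The uniform continuity of $\ld_{n-2}$ finishes the proof.\qed

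\subsection{Proof of Proposition \ref{prop0}}\label{app2}
Here and in Appendix \ref{app3} we take $x_*=0$ and $f_*=0$, and we write
\begin{gather*}
|g|_T^2=\int_0^Te^{at/4}\|g(t)\|^2dt.
\end{gather*}
The symbol $C_0$ denotes constants that may depend on everything except $T$.

The bound on $\be_0$ is read off from the leading coefficient of $h$. The bound on $\Lambda$ holds because $|s(s+2a)h(s)|>1$ for $|s|\ge C\Omega^{1+\iota}$, and already for $|s|\ge3$ if $n=2$.

Put $y=h(D)x$, $\xi=y-x$ and $u=\nabla f(x)$, so that $y''+2ay'+u=0$. We use the usual heavy-ball energy \cite{WRJ}, namely $E=f(y)+\frac12\|z\|^2$ with $z=y'+ay$. Then
\begin{gather*}
E'=-a\inner{\nabla f(y)}y-a\inner z{y'}+\inner z{\nabla f(y)-u}.
\end{gather*}
We have $\inner{\nabla f(y)}y\ge f(y)+\frac{a^2}2\|y\|^2$ and $\inner z{y'}\ge\frac12\|z\|^2-\frac{a^2}2\|y\|^2$. Therefore
\begin{gather}\label{E0}
E'\le-aE+\sqrt{2E}\,\|\xi\|\le-\frac a2E+\frac1a\|\xi\|^2.
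\end{gather}
For $n=2$ we have $\xi=0$ and are done, so let $n\ge3$.

Each of $\|z\|$, $a\|y\|$ and $\|\nabla f(y)\|$ is at most $\sqrt{2E}$. The function $u$ is locally Lipschitz, with $\|u\|\le\sqrt{2E}+\|\xi\|$ and $\|u'\|\le\|y'\|+\|\xi'\|$ almost everywhere. Hence $v=(D+1)^2y'$ satisfies
\begin{gather}\label{v}
\|v\|\le C\big(\sqrt E+\|\xi\|+\|\xi'\|\big)\quad\text{a.e.}
\end{gather}
Next, $(D+1)^2h(D)x'=v$ and $\xi=N(D)x'$, where $N(s)=(h(s)-1)/s$. So
\begin{gather*}
\xi=\xi_0+w*v,\qquad\xi'=\xi_0'+w'*v,
\end{gather*}
where $\xi_0$ and $\xi_0'$ are $\Oh(e^{-t/2})$, and $w(t)$ is the sum of the residues of
\begin{gather*}
\frac{(h(s)-1)e^{st}}{s(s+1)^2h(s)}.
\end{gather*}
On the disc $|s+1|\le\frac12$ we have $h=1+\Oh(\Omega^{-2})$. The pole at $-1$ thus contributes $\Oh(\Omega^{-2}e^{-t/2})$ to $w$ and to $w'$. The other poles are the simple roots $s_0$ of $h$, namely $-2\pm ij\Omega$ and, if $\iota=1$, $-\Omega^2$. The product formula for $h$ gives $|s_0h'(s_0)|\ge c$ at each of them. So they contribute $\Oh(|s_0|^{-2}e^{-2t})$ to $w$ and $\Oh(|s_0|^{-1}e^{-2t})$ to $w'$. Altogether, for large $\Omega$,
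\begin{gather*}
|w(t)|\le C\Omega^{-2}e^{-t/2},\qquad|w'(t)|\le C\Omega^{-1}e^{-t/2},
\end{gather*}
with $C$ independent of $A$. By Young's convolution inequality,
\begin{gather*}
|\xi|_T\le C_0+C\Omega^{-2}|v|_T,\qquad|\xi'|_T\le C_0+C\Omega^{-1}|v|_T.
\end{gather*}
Let $I_T=\int_0^Te^{at/4}E\,dt$. For large $A$, inserting these bounds in \eqref{v} gives $|v|_T\le C_0+C\sqrt{I_T}$. Since $\Omega^{-2}=a/A^2$, we get $|\xi|_T^2\le C_0+Ca^2A^{-4}I_T$. Multiply \eqref{E0} by $e^{at/4}$ and integrate to obtain
\begin{gather*}
e^{aT/4}E(T)\le C_0+a\Big(CA^{-4}-\frac14\Big)I_T\le C_0
\end{gather*}
for large $A$. Thus $y=\Oh(e^{-at/8})$. The same holds for $x$, because $h(D)x=y$ and the roots of $h$ have real part at most $-2$.\qed

\subsection{Proof of Proposition \ref{prop1}}\label{app3}
Write
\begin{gather*}
(1+2(1-\theta)s)h(s)=N(s)\,s(s+2\theta)+q(s).
\end{gather*}
Then $\deg q\le1$ and $q(0)=1$. Once $\eps\in(0,1]$ is fixed, all coefficients of the system are bounded independently of $\kappa$. This gives the bounds on $\be_0$ and $\Lambda$.

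Put $\phi=q(D)x$, $u=\nabla f(\phi)$ and $X=h(D)x$, so that $X''+2\theta X'=-u$. Define
\begin{gather*}
y=X+X',\qquad w=X+X'/a,\qquad v=(1-\theta)y+\theta w=X+2(1-\theta)X',\qquad\xi=v-\phi.
\end{gather*}
Then $y'=v-u-y$ and $w'=a(v-w)-u/a$. As in the analysis of Nesterov's method \cite{Ne}, let $E=f(y)+\frac{a\theta}2\|w\|^2$. Convexity gives
\begin{gather*}
E'\le f(v-u)-f(y)+\theta\mu\inner w{v-w}-\theta\inner wu.
\end{gather*}
Smoothness gives $f(v-u)\le f(\phi)-\frac12\|u\|^2+\frac12\|\xi\|^2$. Since $\phi-(1-\theta)y=\theta w-\xi$, strong convexity gives
\begin{gather*}
f(\phi)\le(1-\theta)f(y)+\inner u{\theta w-\xi}-\frac{\theta\mu}2\|\phi\|^2.
\end{gather*}
We also have $\inner w{v-w}-\frac12\|\phi\|^2\le-\frac14\|w\|^2+\|\xi\|^2$ and $-\inner u\xi\le\frac14\|u\|^2+\|\xi\|^2$. Combining these estimates with $a/2\le\theta\le a$ and $\theta\mu\le\frac12$, we find
\begin{gather}\label{E1}
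E'\le-\frac a4E-\frac14\|u\|^2+2\|\xi\|^2.
\end{gather}

Now $\xi=N(D)(x''+2\theta x')$ and $h(D)(x''+2\theta x')=-u$. In the variable $S=\eps s$, the polynomial $N/\eps$ is the quotient of $(\eps+2(1-\theta)S)(1+S)^{n-2}$ by $S(S+2\eps\theta)$. It has degree at most $n-3$ and coefficients bounded independently of $\eps$ and $\theta$. Hence
\begin{gather*}
\frac{N(s)}{h(s)}=\eps\sum_{j=1}^{n-2}\frac{d_j}{(1+\eps s)^j},\qquad|d_j|\le C.
\end{gather*}
Convolution with $\eps^{-1}e^{-t/\eps}$ has norm at most $2$ for $|\cdot|_T$, and the solutions of $h(D)g=0$ are $\Oh(e^{-t/2})$ together with their derivatives. So $|\xi|_T\le C_0+C\eps|u|_T$. Choose $\eps$ with $C\eps\le\frac14$. Then $2|\xi|_T^2\le C_0+\frac14|u|_T^2$, and \eqref{E1} yields $e^{aT/4}E(T)\le C_0$. Thus $y=\Oh(e^{-at/8})$. The same holds for $x$, since $(1+D)h(D)x=y$.\qed

\begin{thebibliography}{99}\small
\bibitem{ACR1} H. Attouch, Z. Chbani, H. Riahi, Fast convex optimization via a third-order in time evolution equation, \emph{Optimization} 71 (2022).
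\bibitem{ACR2} H. Attouch, Z. Chbani, H. Riahi, Fast convex optimization via a third-order in time evolution equation: TOGES-V an improved version of TOGES, \emph{Optimization} 73 (2024).
\bibitem{ADR} J.-F. Aujol, C. Dossal, A. Rondepierre, Convergence rates of the heavy ball method for quasi-strongly convex optimization, \emph{SIAM J. Optim.} 32 (2022).
\bibitem{AM} D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, \emph{J. Math. Anal. Appl.} 446 (2017).
\bibitem{Dr} Y. Drori, The exact information-based complexity of smooth convex minimization, \emph{J. Complexity} 39 (2017).
\bibitem{DT} Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, \emph{J. Complexity} 68 (2022).
\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
\bibitem{HV0} P. V. Hai, P. T. Vuong, Third order dynamical systems for the sum of two generalized monotone operators, \emph{J. Optim. Theory Appl.} 202 (2024).
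\bibitem{HV} P. V. Hai, P. T. Vuong, A third-order dynamical system for solving generalized monotone equations, arXiv:2406.00705.
\bibitem{KT} P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, \emph{IEEE Trans. Automat. Control} 30 (1985).
\bibitem{KS} A. Kharitenko, C. Scherer, On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities, \emph{IEEE Trans. Automat. Control} 69 (2024).
\bibitem{KY} J. Kim, I. Yang, Convergence analysis of ODE models for accelerated first-order methods via positive semidefinite kernels, \emph{NeurIPS} (2023).
\bibitem{MJ} M. Muehlebach, M. I. Jordan, Continuous-time lower bounds for gradient-based algorithms, \emph{ICML} (2020), arXiv:2002.03546.
\bibitem{Ne} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v{c}, Exact (non-)accelerations of heavy-ball discretizations, arXiv:2611.13584.
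\bibitem{SBC} W. Su, S. Boyd, E. J. Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, \emph{J. Mach. Learn. Res.} 17 (2016).
\bibitem{TD} A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization, \emph{Math. Program.} 199 (2023).
\bibitem{USM} K. Ushiyama, S. Sato, T. Matsuo, Essential convergence rate of ordinary differential equations appearing in optimization, arXiv:2206.02599.
\bibitem{WWJ} A. Wibisono, A. C. Wilson, M. I. Jordan, A variational perspective on accelerated methods in optimization, \emph{Proc. Natl. Acad. Sci. USA} 113 (2016).
\bibitem{WRJ} A. C. Wilson, B. Recht, M. I. Jordan, A Lyapunov analysis of accelerated methods in optimization, \emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{ZCH} J. Zhang, J. Carrasco, W. P. Heath, Phase limitations of multipliers at harmonics, \emph{IEEE Trans. Automat. Control} 69 (2024).
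\end{thebibliography}
\end{document}
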